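# OPTIMAL FROZEN SPECTRA FOR OSCILLATORY STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An oscillatory state-space layer remembers its input through finitely many undamped modes, and their frequencies limit the memory kernels it can represent. For kernels with a Lipschitz spectral density, the main theorem of SpecOSS bounds the error of $m$ frozen modes on a horizon $T$ by a quantity of order at least $T/m$. We determine the optimal order. Let $T_m=\pi m/\ell$, where $\ell$ is the width of the frequency band. Away from two thresholds, the best worst-case error is exponentially small for $T<T_m$, of exact order $m^{-3/2}$ for $T_m<T<2T_m$, and of exact order $m^{-1/2}$ on every longer polynomial horizon. For densities with $r$ bounded derivatives, the middle rate is $m^{-r-1/2}$. One spectrum, chosen without knowledge of $T$ or $r$, attains all these rates with bounded readouts. The lower bounds hold for every spectrum and every readout. We also show that the Fourier, Chebyshev and Legendre spectra stop converging past their second threshold, while the Hermite and Laguerre spectra are order-optimal for $T$ a large fixed multiple of $m$. The main tool is an $\ell^1$ sampling inequality for flat orthogonal matrices that loses no logarithmic factor.

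## 1 INTRODUCTION

A recurrent model usually processes sequences that are much longer than its state, so its approximation theory should cover horizons that grow at least as fast as the number of modes. In an oscillatory state-space model (Rusch & Rus, 2025), each mode is a forced harmonic oscillator. The memory kernel of a layer is then a linear combination of $m$ sinusoids. SpecOSS (Anonymous, 2027) generates their frequencies from classical orthogonal bases and asks how much is lost when they stay frozen.

Theorems 1 and 2 of that work answer this with a Riemann sum. If the target has a Lipschitz spectral density and the largest frequency cell has width $h_m$, the error on $[0,T]$ is $O((1+T)h_m)$. This favours evenly spaced spectra. It gives no convergence once $T$ is proportional to $m$, and it comes with no lower bound.

We study the same kernels in the same norm, and optimise over both the spectrum and the readout. The answer has two sharp thresholds. Between them, an evenly spaced spectrum is not optimal. Reassigning a small fraction of its modes to the band edges and to random positions gains a factor $\sqrt m$.

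We prove three results. (i) We find the optimal order of the error on all polynomial horizons, outside arbitrarily small relative windows around the two thresholds, and construct one spectrum that attains it throughout. We also show that convergence is possible exactly when $\log T=o(m)$. (ii) We give sharp rates for the Sturm–Liouville spectra of SpecOSS on horizons proportional to $m$, and find that the ranking by largest gap reverses on long horizons. (iii) We prove the sampling inequality that makes the intermediate rate exact.

## 2 RELATED WORK

**Oscillatory models and their theory.** Lanthaler et al. (2023) proved that neural oscillators are universal, and Huang et al. (2025) gave rates for causal operators with a nonlinear readout. Our starting point is the linear kernel problem of Anonymous (2027). Exponential sums with damping, studied by Huang et al. (2026), form a larger class that our lower bounds do not cover.

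**Quadrature and band-limited approximation.** Very fast convergence on short horizons is known for Gauss discretisations of a spectral density (Woods & Plenio, 2016), for exponential sums with prescribed frequencies (Coman & Poletsky, 2011), and for Fourier extensions (Adcock & Huybrechs, 2014). Our first threshold is the dimension count of Landau & Pollak (1962), so part (i) of Theorem 1 is classical in substance. A factor two over this count is familiar from generalised Gaussian quadrature (Beylkin & Monzón, 2002), where the nodes depend on the density. Potts & Tasche (2026) and Potts & Weidensager (2026) analyse the aliasing errors of equispaced and transformed grids. We need one set of nodes for a whole class of densities, and bounds that match over all such sets. Our algebraic lower bounds adapt the trace arguments of Landau (1967) and Welch (1974).

**Widths and bounded orthonormal systems.** That random subspaces can gain a square root in uniform approximation goes back to Kashin (1977). For subspaces spanned by characters, the closest result is that of Guédon et al. (2008). Used in our construction, it would give $m^{-3/2}\sqrt{\log m}\,(\log\log m)^{5/2}$. Theorem 3 removes both extra factors. Its proof uses iterated truncation, an idea found in de Leeuw et al. (1977) and Lyubarskii & Vershynin (2010). We control the dependent iterates with the Gaussian Poincaré inequality.

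**Power sums.** A constant density on the circle, observed at integer times, leads to Turán's power sum problem. Erdős & Rényi (1957) treated it with random nodes. Andersson (2007) removed their logarithm on polynomial ranges, using a character sum estimate of Katz (1989). We transfer these constructions to continuous time and to densities that jump at the band edges. On the longest horizons, our lower bound applies a rank theorem of Alon (2009).

## 3 BACKGROUND

**Memory kernels.** Fix a band $I=[a,1]$ with $0<a<1$, and put $\ell=1-a$. Started from rest, the layer $x_k''=-\omega_k^2x_k+u$ with output $\sum_kw_kx_k$ convolves its input with the kernel $\mathcal K_{\Lambda,w}$ below. A real spectral density $\nu$ defines the target $\mathcal K_\nu$:

$$\mathcal K_{\Lambda,w}(t)=\sum_{\omega_k\in\Lambda}w_k\frac{\sin\omega_kt}{\omega_k},\qquad \mathcal K_\nu(t)=\int_I\nu(\omega)\frac{\sin\omega t}{\omega}\,d\omega .$$

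We call the finite set $\Lambda\subset I$ the spectrum and the real vector $w$ the readout. For $\nu\in W^{r,\infty}(I)$, put $\|\nu\|_{(r)}=\max_{0\le j\le r}\|\nu^{(j)}\|_\infty$. The error of a spectrum and the optimal error are

$$E_r(\Lambda,T)=\sup_{\|\nu\|_{(r)}\le1}\ \inf_w\ \sup_{0\le t\le T}|\mathcal K_\nu(t)-\mathcal K_{\Lambda,w}(t)|,\qquad E_r^*(m,T)=\inf_{|\Lambda|\le m}E_r(\Lambda,T).$$

Both are nondecreasing in $T$, and $E_r^*$ is nonincreasing in $m$. The Nyquist horizon is $T_m=\pi m/\ell$.

**Generated spectra.** After normalisation and flooring, the Sturm–Liouville spectra of SpecOSS are

$$\Lambda_m^{\rm SL}=\Big\{\max\big(a,\sqrt{\lambda_k/\lambda_{m-1}}\big):0\le k<m\Big\}.$$

Here $\lambda_k=k^2$ for Fourier and Chebyshev, $k(k+1)$ for Legendre, $2k+1$ for Hermite, and $k$ for Laguerre. The first three have $\ell m+O(1)$ distinct frequencies, and the last two have $(1-a^2)m+O(1)$.

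## 4 AN OPTIMAL FROZEN SPECTRUM

### 4.1 Construction

Fix $0<\delta<1/2$ and put

$$\eta=\frac{\delta\ell}{1000},\qquad N=\Big\lfloor\frac{(1-\delta/4)m}{\ell}\Big\rfloor,\qquad n=3N,\qquad d=\lceil20\eta N\rceil .$$

For large $m$, the spectrum $\Lambda_m^\star$ is the union of five blocks.

| Block | Frequencies | Size at most |
|---|---|---|
| Lattice | $I\cap N^{-1}\mathbb Z$ | $\ell N+1$ |
| Chebyshev | the points $\cos(\pi j/2d)$, $0\le j\le2d$, mapped affinely from $[-1,1]$ to each of $I$, $[a,a+\eta]$ and $[1-\eta,1]$ | $120\eta N+9$ |
| Sampling | $I\cap n^{-1}Z$, with $Z$ from Theorem 3 for the Hartley matrix | $3\eta N$ |
| Power sum | for each integer $2\le b\le\log m$, the nodes of Lemma 2 with $M=\lfloor\eta N/b^2\rfloor$ and $B=2b$ | $\eta N$ |
| Jittered | the nodes of Lemma 3 with $M=\lfloor\eta N\rfloor$ | $\eta N$ |

The total is at most $(1+\delta/8)\ell N+10$, which is at most $m$ for large $m$. The spectrum depends only on $m$, $a$ and $\delta$.

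### 4.2 Theory

**Assumptions.** **(A1)** (band) The floor $a\in(0,1)$ is fixed. **(A2)** (density) The target satisfies $\|\nu\|_{(r)}\le1$ for an integer $r\ge1$. The case $r=1$ is the Lipschitz class of SpecOSS. **(A3)** (frozen spectrum) The frequencies are chosen before the target, and only the readout may depend on it.

Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters of a statement, but not on $m$ or $T$.

**Theorem 1** (Optimal spectral discretisation error; proof in Appendix B)**.** *Assume (A1)–(A3), and fix $0<\delta<1/2$ and an integer $b\ge2$. For all sufficiently large $m$, the following hold both for $E=E_r(\Lambda_m^\star,T)$ and for $E=E_r^*(m,T)$.*

*(i) If $1\le T\le(1-\delta)T_m$, then $\log(1/E)\asymp m\log(2+m/T)$.*

*(ii) If $(1+\delta)T_m\le T\le(2-\delta)T_m$, then $E\asymp m^{-r-1/2}$.*

*(iii) If $(2+\delta)T_m\le T\le m^b$, then $E\asymp m^{-1/2}$.*

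*(iv) If $m^3\le T\le e^m$, then*

$$c\sqrt{\frac{\log T}{m\log(2+m/\log T)}}\le E\le C\sqrt{\frac{\log T}{m}} .$$

*Every upper bound is attained by readouts with $\sum_k|w_k|\le C$. The lower bounds place no restriction on the readout. Those in (iii) and (iv) hold for the single density $\nu(\omega)=\omega$ and any $m$ positive frequencies.*

**Interpretation.** In regimes (ii)–(iv), the bound $O(Th_m)$ of SpecOSS does not tend to zero for any spectrum. On a fixed horizon, (i) replaces its rate $m^{-1}$ by $e^{-\Theta(m\log m)}$. Additional smoothness changes the stated orders only between the two thresholds. In regime (iii), even training the frequencies for each target cannot improve the worst-case order.

**Corollary 1** (Number of modes; proof in Appendix B.5)**.** *Let $m(T)$ be the least $m$ with $E_r^*(m,T)\le T^{-\gamma}$. As $T\to\infty$,*

$$m(T)\asymp T^{2\gamma}\ \ \big(0<\gamma<\tfrac12\big),\qquad m(T)\sim\frac{\ell T}{2\pi}\ \ \big(\tfrac12<\gamma<r+\tfrac12\big),\qquad m(T)\sim\frac{\ell T}{\pi}\ \ \big(\gamma>r+\tfrac12\big).$$

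*For horizons $T=T(m)\ge1$, one has $E_r^*(m,T)\to0$ if and only if $\log T=o(m)$.*

**Theorem 2** (Generated spectra; proof in Appendix C)**.** *Fix $\tau>0$, put $E=E_1(\Lambda_m^{\rm SL},\tau m)$, and let $m\to\infty$.*

*(a) For Fourier, Chebyshev and Legendre, $E\le Ce^{-cm}$ if $\tau<\pi$, $E\asymp m^{-1}$ if $\pi<\tau<2\pi$, and $E\asymp1$ if $\tau>2\pi$.*

*(b) For Hermite and Laguerre, $E\le Cm^{-1/2}$ for every $\tau$, and $E\asymp m^{-1/2}$ if $\tau>2\pi(1+a)$.*

**Interpretation.** Since the spectra in (a) have about $\ell m$ distinct frequencies, $\tau=\pi$ and $\tau=2\pi$ are their two thresholds. Between the thresholds they lose a factor $\sqrt m$. Past the second, their kernels repeat or nearly repeat, and no readout can correct this. Hermite and Laguerre, which SpecOSS assigns the slower rate, have the optimal order for every fixed $\tau>2\pi/\ell$.

**Theorem 3** ($\ell^1$ sampling inequality; proof in Appendix D)**.** *For every $\eta\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $U$ be a real symmetric orthogonal $n\times n$ matrix with $|U_{jl}|\le\sqrt{2/n}$. Then some $Z\subset\{0,\dots,n-1\}$ with $|Z|\le\eta n$ satisfies*

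$$\|y\|_1\le C\Big(\|Uy\|_1+\sum_{l\in Z}|y_l|\Big)\qquad\text{for all }y\in\mathbb R^n. \tag{1}$$

**Interpretation.** We apply this to the Hartley matrix $U_{jl}=n^{-1/2}\big(\cos\frac{2\pi jl}n+\sin\frac{2\pi jl}n\big)$. For $y$ vanishing on a suitable $Z$, Guédon et al. (2008) bound the larger quantity $\sqrt n\|y\|_2$ by $\|Uy\|_1$ times logarithmic factors. They also record that a factor $\sqrt{\log n}$ is necessary in that bound for the Walsh system. The kernel problem needs only $\|y\|_1$, for which (1) shows there is no loss.

**Remark 1** (The Riemann weights must change)**.** The SpecOSS weights are multiples of the values $\nu(\omega_k)$, so they all vanish for $\nu=\operatorname{dist}(\cdot,\Lambda)$. For this density, $\mathcal K_\nu(1)\ge\ell^2\sin(1)/(4m)$. Those weights therefore cannot beat the order $m^{-1}$ on any spectrum.

## 5 CONCLUSION

The optimal error of a frozen oscillator layer passes through three regimes on polynomial horizons, separated by the Nyquist horizon and its double. A single spectrum attains the optimal order in all three. We have not determined the order inside the two transition windows, the logarithmic factor in Theorem 1(iv), or the order for Hermite and Laguerre when $\tau\le2\pi(1+a)$. Like the theorem they improve, our results concern the continuous-time kernel and do not address training or time discretisation.

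# TECHNICAL APPENDICES

## A BACKGROUND DETAILS

Write $e(x)=e^{2\pi ix}$ and $\operatorname{sinc}x=(\sin x)/x$.

Since $a>0$, the map $\nu\mapsto g=\nu/\omega$ is an isomorphism of $W^{r,\infty}(I)$. Dividing each $w_k$ by $\omega_k$ changes $\sum|w_k|$ by a bounded factor. Up to constants, we may therefore approximate

$$K_g(t)=\int_Ig(\omega)\sin\omega t\,d\omega,\qquad\|g\|_{(r)}\le1,$$

by sums $\sum_kw_k\sin\omega_kt$. We do so throughout.

A *test function* is a function $f(\omega)=\int_{[0,T]}\sin\omega t\,d\sigma(t)$, where $\sigma$ is a real measure of total variation at most one. It is entire, with $|f(z)|\le e^{T|\operatorname{Im}z|}$, and $|f^{(j)}|\le T^j$ on $\mathbb R$. Any real odd function of the form $\int_{[-T,T]}e^{i\omega t}d\mu(t)$ with $\|\mu\|\le1$ is a test function, as one sees by taking odd and real parts.

**Lemma 1** (Duality)**.** *Fix $g$, $\Lambda$ and $T$.*

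*(a) If a test function $f$ vanishes on $\Lambda$, every readout has error at least $|\int_Igf|$.*

*(b) If $|\int_Igf|\le\epsilon+A\max_\Lambda|f|$ for every test function, then some readout with $\sum|w_k|\le A$ has error at most $\epsilon$.*

*Proof.* Integrating the error against $\sigma$ gives $\int_Igf-\sum w_kf(\omega_k)$, which proves (a). The sums with $\sum|w_k|\le A$ form a compact convex subset of $C[0,T]$. By Hahn–Banach, its distance from $K_g$ is $\sup_f\big(\int_Igf-A\max_\Lambda|f|\big)$, which proves (b). □

We also use Bernstein's sampling inequality. Let $F$ be entire of exponential type at most $S$, and real and bounded on $\mathbb R$. If $Sh<\pi$, then

$$\|F\|_\infty\le\frac{\sup_{l\in\mathbb Z}|F(lh)|}{\cos(Sh/2)}. \tag{2}$$

Indeed, the inequality $F'^2+S^2F^2\le S^2\|F\|_\infty^2$ (Boas, 1954, Section 11.4) shows that $\arccos(F/\|F\|_\infty)$ is $S$-Lipschitz, and every real point is within $h/2$ of the lattice.

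## B PROOF OF THEOREM 1

Since $E_r^*(m,T)\le E_r(\Lambda_m^\star,T)$, we prove the upper bounds for $\Lambda_m^\star$ and the lower bounds for an arbitrary spectrum. For large $m$, the definition of $N$ gives

$$(1-\delta)T_m\le(1-\delta/2)\pi N,\qquad(2-\delta)T_m\le2\pi(1-\delta/4)N\le2\pi(1-3\eta)N. \tag{3}$$

In B.1 and B.2, $f$ is a test function and $\Delta=\max_{\Lambda_m^\star}|f|$.

### B.1 Upper bound below the first threshold

Let $J$ be one of the three intervals of the Chebyshev block. Let $P$ be the Taylor polynomial of $f$ of degree $d-1$ at the centre of $J$. Then

$$\max_J|f-P|\le\frac{(T|J|/2)^d}{d!}\le\Big(\frac{eT|J|}{2d}\Big)^d.$$

Map $J$ to $[-1,1]$, and apply (2) to $P(\cos\theta)$ with $S=d$ and $h=\pi/(2d)$. This gives

$$\max_J|f|\le\sqrt2\,\Delta+3\Big(\frac{eT|J|}{2d}\Big)^d. \tag{4}$$

Since $e\pi/20<1/2$, it follows that for $T\le2\pi N$,

$$|f|\le\sqrt2\,\Delta+3\cdot2^{-d}\quad\text{on }[a,a+\eta]\cup[1-\eta,1]. \tag{5}$$

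If $T\le d/8$, then (4) with $J=I$, together with $d\asymp m$, gives

$$\max_I|f|\le C\Delta+\exp\big(-cm\log(2+m/T)\big). \tag{6}$$

Now let $d/8<T\le(1-\delta)T_m$, so that $\log(2+m/T)\asymp1$. For $x\in[a+\eta,1-\eta]$, put

$$F(\omega)=f(\omega)\operatorname{sinc}\big(2(\omega-x)/\eta\big)^k,\qquad k=\lfloor\eta^2N\rfloor.$$

By (3), $F$ has type at most $T+2\eta N\le(1-\delta/4)\pi N$. At points of $N^{-1}\mathbb Z$, we have $|F|\le\Delta$ inside $I$ and $|F|\le2^{-k}$ outside $I$. Hence (2) gives $|f(x)|=|F(x)|\le C(\Delta+2^{-k})$. Together with (5), this proves (6) in the remaining range. Lemma 1(b) gives the upper bound in (i), with a bounded readout.

### B.2 Upper bound between the thresholds

Let $T\le(2-\delta)T_m$. By Lemma 1(b), it suffices to prove

$$\Big|\int_Igf\Big|\le C\Delta+CN^{-r-1/2}. \tag{7}$$

**Reduction to a trigonometric polynomial.** Extend $g$ to a $1$-periodic function with $W^{r,\infty}$ norm at most $C$, by polynomial interpolation of its endpoint derivatives across $(0,a)$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(a,1)$ and equal to one on $[a+\eta,1-\eta]$. Let $F$ be the $1$-periodic extension of $\chi f$ from $[0,1]$. By (5),

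$$\Big|\int_Igf-\int_0^1gF\Big|\le C\Delta+C2^{-d}.$$

For every $q$, the $j$-th Fourier coefficient of $\chi(\omega)\sin\omega t$ is at most $C_q\big(1+\big||j|-t/2\pi\big|\big)^{-q}$ in modulus. Integrating against $\sigma$ and using (3), we obtain

$$\sum_j|\hat F(j)|\le C,\qquad\sum_{|j|>(1-2\eta)N}|\hat F(j)|\le CN^{-r-1}. \tag{8}$$

Let $F_0$ be the part of the Fourier series with $|j|\le(1-2\eta)N$. Then $\|F-F_0\|_\infty\le CN^{-r-1}$, so it remains to bound $\int_0^1gF_0$.

**The lattice block.** By Jackson's theorem, some trigonometric polynomial $g_0$ of degree at most $\eta N$ satisfies $\|g-g_0\|_\infty\le CN^{-r}$. The product $g_0F_0$ has degree less than $N$, so the $N$-point rectangle rule integrates it exactly. Also $|F(l/N)|\le\Delta$ for every $l$. Therefore

$$\Big|\int_0^1g_0F_0\Big|=\Big|\frac1N\sum_{l=0}^{N-1}(g_0F_0)(l/N)\Big|\le C\Delta+CN^{-r-1}. \tag{9}$$

**The sampling block.** Put $y_l=F(l/n)$ for $0\le l<n$. For $l\in Z$, either $l/n\in\Lambda_m^\star$ or $\chi(l/n)=0$, so $|y_l|\le\Delta$. For the Hartley matrix,

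$$|(Uy)_j|\le\sqrt{2/n}\,\Big|\sum_ly_le(-jl/n)\Big|\le\sqrt{2n}\sum_{k\equiv j\ (\mathrm{mod}\ n)}|\hat F(k)|.$$

Thus $\|Uy\|_1\le C\sqrt n$ by (8), and Theorem 3 gives $\|y\|_1/n\le C(n^{-1/2}+\Delta)$.

Let $V$ be the de la Vallée Poussin kernel of degree less than $2N$, with $\hat V(j)=1$ for $|j|\le N$ and $\|V\|_{L^1}\le3$. Since $n=3N$, the $n$-point rule computes $F_0*V=F_0$ exactly:

$$F_0(x)=\frac1n\sum_{l=0}^{n-1}F_0(l/n)V(x-l/n).$$

Hence $\|F_0\|_{L^1}\le3\|y\|_1/n+CN^{-r-1}\le C(N^{-1/2}+\Delta)$, and

$$\Big|\int_0^1(g-g_0)F_0\Big|\le CN^{-r}(N^{-1/2}+\Delta).$$

Together with (9), this proves (7) and the upper bound in (ii).

### B.3 Upper bounds beyond the second threshold

We use Lemma 1 of Andersson (2007), a consequence of Katz (1989). For every prime power $q$ and integer $D\ge2$, there are $y_1,\dots,y_q\in[0,1)$ with

$$\Big|\sum_{i=1}^qe(ky_i)\Big|\le(D-1)\sqrt q\qquad\text{for all integers }k\text{ with }1\le|k|\le q^D-2. \tag{10}$$

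**Lemma 2** (Power-sum nodes)**.** *For integers $B,M\ge1$, there are at most $M$ nodes $\omega_i\in I$, and weights $v_i\ge0$ with $\sum v_i\le3$, such that for every Lipschitz $g$,*

$$\Big|K_g(t)-\sum_iv_ig(\omega_i)\sin\omega_it\Big|\le C_BM^{-1/2}\|g\|_{(1)}\qquad(0\le t\le M^B).$$

*Proof.* Assume $\|g\|_{(1)}\le1$. If $M<12$, use no nodes. Otherwise let $L\ge1$ be the largest integer with $3\cdot4^L\le M$, so that $M<2^{6L}$.

Take knots $a_j=a+\ell2^{j-1}$ for $j\le0$ and $a_j=1-\ell2^{-j-1}$ for $j\ge0$. Let $\chi_j$ be the piecewise linear hat with value one at $a_j$ and support $[a_{j-1},a_{j+1}]$. This support has length $\ell_j\le2^{-|j|}$. The hats with $|j|\le L$ sum to one on $I$ outside a set of measure at most $2^{-L}$. Discarding the other hats therefore costs at most $2^{-L}$.

Fix $|j|\le L$, and put $q=q_j=2^{2L-|j|}$ and $D=6B+1$. Then $q^D-1\ge M^B$. For $y\in[0,1]$, define

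$$G(y)=(\chi_jg)(a_{j-1}+\ell_jy),\qquad s=\frac{t\ell_j}{2\pi},\qquad\phi(y)=G(y)e(sy).$$

The function $G$ vanishes at both endpoints, and its Lipschitz constant is bounded independently of $j$. Integration by parts shows that $2\pi i(k-s)\hat\phi(k)$ is the $k$-th Fourier coefficient of $G'(y)e(sy)$. By Parseval,

$$\sum_k\big(1+(k-s)^2\big)|\hat\phi(k)|^2\le C.$$

Since $0\le s\le(q^D-1)/2$, Cauchy–Schwarz gives

$$\sum_k|\hat\phi(k)|\le C,\qquad\sum_{|k|\ge q^D-1}|\hat\phi(k)|\le Cq^{-1/2}.$$

Expanding $\phi$ in its Fourier series and using (10), we get

$$\Big|\frac1q\sum_i\phi(y_i)-\int_0^1\phi\Big|\le C_Bq^{-1/2}.$$

Multiply the difference by $\ell_je^{ita_{j-1}}$ and take imaginary parts. This gives a rule for $K_{\chi_jg}$ with nodes $\omega_i=a_{j-1}+\ell_jy_i$ and weights $v_i=\ell_j\chi_j(\omega_i)/q$.

Summing over $j$ uses $\sum q_j\le3\cdot4^L$ nodes, with total weight at most $\sum\ell_j\le3$. The total error is at most $2^{-L}+C_B\sum_j\ell_jq_j^{-1/2}\le C_B2^{-L}\le C_BM^{-1/2}$. □

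For fixed $b$ and large $m$, the power-sum block contains these nodes with $M\asymp m$ and $M^{2b}\ge m^b$. This proves the upper bound in (iii).

**Lemma 3** (Jittered nodes)**.** *For every $M\ge1$ there are $\omega_1,\dots,\omega_M\in I$ such that, for every Lipschitz $g$ and every $t\ge0$,*

$$\Big|K_g(t)-\frac\ell M\sum_kg(\omega_k)\sin\omega_kt\Big|\le C\|g\|_{(1)}\sqrt{\frac{\log(M(t+2))}{M}} .$$

*Proof.* Split $I$ into $M$ equal consecutive cells $I_k$, and choose each $\omega_k$ uniformly and independently in $I_k$. The variables

$$Y_k(t)=\frac\ell M\sin\omega_kt-\int_{I_k}\sin\omega t\,d\omega$$

are centred and bounded by $2/M$. By Hoeffding's inequality, for $1\le p\le M$ and integers $j\ge0$,

$$\mathbb P\Big(\Big|\sum_{k\le p}Y_k(j/M)\Big|>\sqrt{32\log(M(j+2))/M}\Big)\le2\big(M(j+2)\big)^{-4}.$$

These probabilities sum to less than one, so we can fix nodes for which none of the events occurs. Each partial sum is $2$-Lipschitz in $t$, and is therefore at most $C\sqrt{\log(M(t+2))/M}$ in modulus for all $t\ge0$. Summation by parts gives the required bound for $\sum_kg(\omega_k)Y_k(t)$. Replacing $g$ by $g(\omega_k)$ on each cell costs at most $\|g\|_{(1)}/M$. □

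The jittered block therefore gives the upper bound in (iv). The readouts in both lemmas are bounded in $\ell^1$.

### B.4 Lower bounds

Adding frequencies can only reduce the error, so assume $|\Lambda|=m$.

**Part (i).** Put $h=\min\{1,T/(m+1)\}$ and

$$f(\omega)=2^{-m}\sin(h\omega)\prod_k(\cos h\omega-\cos h\omega_k).$$

This is a test function vanishing on $\Lambda$. As $\omega$ runs over $I$, $\cos h\omega$ covers an interval of length at least $ch^2$, and $\sin h\omega\ge ch$. By Chebyshev's theorem, a monic polynomial of degree $m$ has maximum modulus at least $(L/4)^m$ on any interval of length $L$. Hence $A=\max_I|f|\ge(ch)^{2m+1}$.

Since $|f'|\le T$, we have $\int_If^2\ge cA^3/T$. Apply Lemma 1(a) with $g=f/T^r$. For $1\le T\le T_m$, the error is at least

$$cA^3T^{-r-1}\ge\exp\big(-Cm\log(2+m/T)\big).$$

**A rank inequality.** Let $Q$ be a Hilbert–Schmidt operator with $\|Q\|\le1$, and let $Q'$ have rank at most $p$. Removing the $p$ largest singular values of $Q$ lowers its squared Hilbert–Schmidt norm by at most $p$. By the Eckart–Young theorem,

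$$\|Q-Q'\|_{\rm HS}^2\ge\|Q\|_{\rm HS}^2-p. \tag{11}$$

**Part (ii).** By unitarity of the sine transform,

$$k(s,t)=\frac2\pi\int_I\sin s\omega\,\sin t\omega\,d\omega$$

is the kernel of an orthogonal projection on $L^2(0,\infty)$. It satisfies

$$|k(s,t)|\le\frac C{1+|s-t|},\qquad\int_0^\infty k(s,t)^2dt=k(s,s)=\frac\ell\pi+O\Big(\frac1{1+s}\Big).$$

Its compression $Q$ to $L^2(0,T)$ therefore obeys

$$\|Q\|\le1,\qquad\|Q\|_{\rm HS}^2\ge\ell T/\pi-C\log(2T). \tag{12}$$

Let $P$ be the orthogonal projection of $L^2(0,T)$ onto the span of the functions $\sin\omega_kt$. For $0\le s\le T$, the density $g_s(\omega)=T^{-r}\sin s\omega$ has $\|g_s\|_{(r)}\le1$, and $k(s,\cdot)=\frac2\pi T^rK_{g_s}$. So each $k(s,\cdot)$ is within uniform distance $CT^rE_r(\Lambda,T)$ of that span. It follows that

$$\|Q-PQ\|_{\rm HS}^2=\int_0^T\|k(s,\cdot)-Pk(s,\cdot)\|_{L^2(0,T)}^2\,ds\le CT^{2r+2}E_r(\Lambda,T)^2.$$

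By (11) and (12),

$$E_r(\Lambda,T)\ge cT^{-r-1}\big(\ell T/\pi-m-C\log(2T)\big)_+^{1/2}.$$

At $T=(1+\delta)T_m$ this is at least $cm^{-r-1/2}$. Monotonicity in $T$ completes part (ii).

**Part (iii).** Take $g=1$, which corresponds to $\nu(\omega)=\omega$. Then $K(t)=K_g(t)=(\cos at-\cos t)/t$. Suppose that $H(t)=\sum_kw_k\sin\omega_kt$ has error $\epsilon$ on $[0,T]$. Both functions are odd, so the same bound holds on $[-T,T]$.

Convolution with $K/\pi$ on $L^2(\mathbb R)$ has a multiplier of modulus one on $I\cup(-I)$ and zero elsewhere. Also $\int_{\mathbb R}(K/\pi)^2=\ell/\pi$ and $|K(t)|\le C/(1+|t|)$. Hence the operator $Q$ on $L^2(0,T)$ with kernel $K(s-t)/\pi$ again satisfies (12).

The kernel $H(s-t)/\pi$ has rank at most $2m$, by the addition formula for the sine. So (11) gives

$$\epsilon\ge\frac\pi T\big(\ell T/\pi-2m-C\log(2T)\big)_+^{1/2}. \tag{13}$$

At $T=(2+\delta)T_m$ this is at least $cm^{-1/2}$, and the bound persists on every longer horizon. The argument does not require $\omega_k\in I$.

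**Part (iv).** Alon (2009) proved the following, with an absolute constant $c>0$. A real $p\times p$ matrix with unit diagonal and off-diagonal entries at most $\rho$ in modulus, where $p^{-1/2}\le\rho<1/4$, has rank at least $c\log p/(\rho^2\log(1/\rho))$.

Keep $K$, $H$ and $\epsilon$ as in part (iii), so that $\epsilon\ge cm^{-1/2}$. Put $v=(\log T)/m\le1$. We may assume that $\epsilon$ is below a small constant depending on $a$, since otherwise the claim is immediate. Then $H(1)\ge K(1)/2>0$.

Let $p=\lfloor T/m\rfloor\ge m^2$, and consider the matrix

$$\Big(\frac{H(1+(i-j)m)}{H(1)}\Big)_{1\le i,j\le p}.$$

It has unit diagonal and rank at most $2m$. Its other entries have modulus at most $C(\epsilon+1/m)\le C'\epsilon=:\rho$, and $p^{-1/2}\le\rho<1/4$ for large $m$.

Alon's theorem gives $\rho^2\log(1/\rho)\ge cv$. In particular $\rho\ge cv$, so $\log(1/\rho)\le C\log(2+1/v)$. Hence $\rho^2\ge cv/\log(2+1/v)$, which is the lower bound in (iv). This completes the proof of Theorem 1. □

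### B.5 Proof of Corollary 1

We use monotonicity in $m$. For $\gamma<1/2$, apply (iii) with $b>1/(2\gamma)$ to $m=\lceil AT^{2\gamma}\rceil$, once with $A$ large and once with $A$ small.

For the other two cases, fix $\kappa\notin\{1,2\}$ and take $m=\lceil\ell T/(\kappa\pi)\rceil$. By Theorem 1, the error is exponentially small in $T$ if $0<\kappa<1$, of order $T^{-r-1/2}$ if $1<\kappa<2$, and of order $T^{-1/2}$ if $\kappa>2$. Compare these with $T^{-\gamma}$, and let $\kappa$ approach $2$ or $1$ from either side.

The last assertion follows from (iv) and monotonicity in $T$. □

## C PROOF OF THEOREM 2

Throughout, $T=\tau m$, $\Lambda=\Lambda_m^{\rm SL}$ and $\|g\|_{(1)}\le1$.

### C.1 Fourier, Chebyshev and Legendre

For Fourier and Chebyshev, put $h=1/(m-1)$, so that the frequencies above the floor are $\omega_k=kh$. For Legendre, put $h=1/\sqrt{m(m-1)}$, so that they are $\omega_k=h\sqrt{k(k+1)}$. In both cases $\omega_k\in[kh,(k+1)h)$. Every interval $J\subset I$ therefore contains at least $m|J|-3$ frequencies.

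**Upper bound for $\tau<\pi$.** By Hahn–Banach, it suffices to show that $|f|\le Ce^{-cm}$ on $I$ for every test function $f$ vanishing on $\Lambda$. Let $x\in I$ have distance $\rho$ from the ends of $I$. If $\rho\ge1/m$, Jensen's formula gives

$$\log|f(x)|\le\frac2\pi T\rho-\int_{1/m}^\rho\frac{2ms-3}{s}\,ds\le C-c_1m\rho, \tag{14}$$

where $c_1=1-\tau/\pi>0$. The final bound also holds for $\rho<1/m$, since $|f|\le1$.

To reach the ends of the band, fix $x_0\in I$ and $0<u<\ell/4$. The function

$$z\mapsto\log|f(x_0+z)|-T\operatorname{Re}\sqrt{u^2-z^2}$$

is subharmonic and nonpositive on the plane slit along $\{s\in\mathbb R:|s|\ge u\}$. Harmonic measure at $0$ for this domain has density $u/(\pi|s|\sqrt{s^2-u^2})\ge u/(\pi s^2)$ on the slits.

Move from $x_0$ by a distance $s\in[u,\ell/4]$ in the direction of the farther end of $I$. The resulting point is at distance at least $s$ from both ends. Using (14) at these points and $\log|f|\le0$ on the rest of the slits, we get

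$$\log|f(x_0)|\le Tu+\frac u\pi\int_u^{\ell/4}\frac{C-c_1ms}{s^2}\,ds\le C+mu\Big(\tau-\frac{c_1}\pi\log\frac\ell{4u}\Big).$$

A sufficiently small fixed $u$ makes the bracket negative.

**Upper bound for $\tau<2\pi$.** Put $\tilde\omega_k=kh$ for Fourier and Chebyshev, and $\tilde\omega_k=(k+\frac12)h$ for Legendre. Keep the indices whose cell $[\tilde\omega_k-h/2,\tilde\omega_k+h/2]$ lies in $I$. For these, $\omega_k\in\Lambda$ and $|\omega_k-\tilde\omega_k|\le Cm^{-2}$.

Let $\Sigma(t)=h\sum_kg(\tilde\omega_k)\sin\tilde\omega_kt$. Freezing $g$ on each cell and integrating the sine exactly gives

$$\operatorname{sinc}(th/2)\,\Sigma(t)=K_g(t)+O(h).$$

For $t\le T$ and large $m$, $th/2$ stays a fixed distance below $\pi$, so $|1/\operatorname{sinc}(th/2)-1|\le Cth$. Integration by parts gives $|K_g(t)|\le C/t$. Hence $|\Sigma-K_g|\le Ch$ on $[0,T]$. Replacing $\tilde\omega_k$ by $\omega_k$ inside the sines costs $O(Tm^{-2})$, so $E\le C/m$.

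For $\tau>2\pi$, the zero readout gives $E\le C$.

**Lower bounds.** Put $\phi(x)=\sin\pi x$ for Fourier and Chebyshev, and $\phi(x)=\cos\big(\pi\sqrt{x^2+1/4}\big)$ for Legendre. In the second case, $\phi(x)-\cos\pi x$ is entire of type at most $\pi$ and is $O(1/|x|)$ on $\mathbb R$. By Paley–Wiener, $\phi$ is in both cases the Fourier transform of a finite measure on $[-\pi,\pi]$.

For $p\in\{1,2\}$, define

$$f_p(\omega)=\phi(\omega/h)^p(\cos a-\cos\omega)(\sin\omega)^j,$$

with $j\in\{0,1\}$ chosen to make $f_p$ odd. This function vanishes on $\Lambda$, including at the floor. If $\tau>p\pi$ and $m$ is large, then $p\pi/h+2\le T$, so a fixed positive multiple of $f_p$ is a test function.

On $I$, the functions $\phi(\omega/h)^2$ converge weakly to $1/2$. Thus $\int_If_1^2\ge c$ and $\int_If_2\ge c$. For $\tau>\pi$, apply Lemma 1(a) to $f_1$ with $g=chf_1$, which has $\|g\|_{(1)}\le1$. This gives $E\ge c/m$. For $\tau>2\pi$, apply it to $f_2$ with $g=1$. This gives $E\ge c$.

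### C.2 Hermite and Laguerre

The frequencies above the floor are $\omega(k)$, where $\omega(x)=\sqrt{(x+\alpha)/M}$ and $M=m-1+\alpha$. Here $\alpha=1/2$ for Hermite and $\alpha=0$ for Laguerre. Put $X=\{x:a<\omega(x)\le1\}$ and $G(x)=g(\omega(x))/(2\omega(x))$. Then

$$K_g(t)=\frac1M\int_XG(x)\sin(t\omega(x))\,dx.$$

We approximate this by the corresponding sum over the integers in $X$. The function $G$ has bounded supremum and bounded total variation. Put $\varphi(x)=t\omega(x)/2\pi$. By partial summation, $E\le Cm^{-1/2}$ follows once we show, for every interval $J\subset X$ and every $t\le T$, that

$$\Big|\sum_{k\in J\cap\mathbb Z}e(\varphi(k))-\int_Je(\varphi(x))\,dx\Big|\le C\sqrt m. \tag{15}$$

We use two estimates of van der Corput (Titchmarsh, 1986, Lemma 4.8 and Theorem 5.9). If $\varphi'$ is monotone and $|\varphi'|\le1/2$, the left side of (15) is $O(1)$. If $|\varphi''|\asymp\lambda$, the sum is $O(|J|\lambda^{1/2}+\lambda^{-1/2}+1)$.

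Here $\varphi'=t/(4\pi M\omega)$ is monotone, and $|\varphi''|=t/(8\pi M^2\omega^3)$. For $t\le2\pi aM$, the first estimate applies. For $2\pi aM<t\le\tau m$, we have $|\varphi''|\asymp1/m$, so the sum is $O(\sqrt m)$. In this range $\varphi'\ge a/2$, so the integral is $O(1)$ by integration by parts. This proves (15).

For the lower bound, apply (13) with $m$ replaced by $|\Lambda|=(1-a^2)m+O(1)$. The bracket there is $\ell m\big(\tau/\pi-2(1+a)\big)-O(\log m)$. Hence $E\ge cm^{-1/2}$ when $\tau>2\pi(1+a)$. □

## D PROOF OF THEOREM 3

This appendix does not depend on the others. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and note that $U^2$ is the identity.

### D.1 Splitting a Gaussian vector

Both $\|\xi\|_\infty$ and $\|U\xi\|_\infty$ are typically of order $\sqrt{\log n}$. The next lemma removes this factor by sharing $\xi$ between the two bases.

**Lemma 4** (Gaussian splitting)**.** *For every $\epsilon\in(0,1)$ there are $\Theta$ and $n_0$ such that, for $n\ge n_0$ and $U$ as in Theorem 3, one can write*

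$$\xi=\xi'+U\xi'',\qquad\mathbb E\|\xi'\|_\infty\le2\epsilon,\qquad\mathbb E\|\xi''\|_\infty\le\Theta.$$

*Proof.* The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(\xi)\le\mathbb E|\nabla\phi(\xi)|^2$. Let $\phi$ be Lipschitz with mean zero. Applying the inequality to $\phi$ and to $\phi^2$, and then Cauchy–Schwarz, gives

$$\mathbb E\phi^4\le\mathbb E|\nabla\phi|^4+4\big(\mathbb E\phi^4\big)^{1/2}\big(\mathbb E|\nabla\phi|^4\big)^{1/2}.$$

Solving this quadratic inequality yields

$$\mathbb E\phi^4\le18\,\mathbb E|\nabla\phi|^4. \tag{16}$$

**The iteration.** Let $S_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$, applied coordinatewise to vectors. Put $\theta_k=\epsilon2^{-k}$ for $k\ge1$. The first threshold $\theta_0\ge1$ is chosen below. Define

$$X_0=U\xi,\qquad X_{k+1}=US_{\theta_k}(X_k),\qquad M_k=\max_i\mathbb EX_{k,i}^4.$$

Each map $\xi\mapsto X_k$ is odd and $1$-Lipschitz in the Euclidean norm. In particular, every coordinate has mean zero. Also $M_0=3$.

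**A recurrence for the fourth moments.** Let $D_k$ be the number of indices $j$ with $|X_{k,j}|\ge\theta_k$. Near a given $\xi$, the coordinates of $S_{\theta_k}(X_k)$ at all other indices vanish identically. By Cauchy–Schwarz and the Lipschitz property, almost everywhere

$$|\nabla X_{k+1,i}|^2\le\sum_{j:\,|X_{k,j}|\ge\theta_k}U_{ij}^2\le\frac{2D_k}n.$$

So (16) gives $M_{k+1}\le72n^{-2}\,\mathbb ED_k^2$.

Put $R=\|S_{\theta_k/2}(X_k)\|_2$. Then $D_k\le4\theta_k^{-2}R^2$. Since $S_{\theta/2}(x)^2\le4x^4/\theta^2$, we have $\mathbb ER^2\le4n\theta_k^{-2}M_k$. The function $R$ is $1$-Lipschitz in $\xi$, so (16) applied to $R-\mathbb ER$ gives

$$\mathbb ER^4\le8(\mathbb ER)^4+144\le8(\mathbb ER^2)^2+144.$$

Combining these bounds, for an absolute constant $C_0\ge1$,

$$M_{k+1}\le C_0\theta_k^{-4}\big(\theta_k^{-4}M_k^2+n^{-2}\big). \tag{17}$$

**Stopping the iteration.** Put $A=512C_0\epsilon^{-8}$. Then (17) gives

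$$M_1\le10C_0\theta_0^{-4},\qquad M_{k+1}\le A^k\max\{M_k,1/n\}^2\quad(k\ge1).$$

Choose $\theta_0$, depending only on $\epsilon$, so that $A^2M_1\le1/e$. Whenever $k\ge1$ and $M_k\ge1/n$, we have

$$A^{k+2}M_{k+1}\le(A^{k+1}M_k)^2.$$

Thus $M_k\le\exp(-2^{k-1})$ up to the first index $K\ge1$ with $M_K<1/n$. This index therefore exists and satisfies $K\le2+\log_2\log n$. One more step gives $M_{K+1}\le A^Kn^{-2}$. Since $A^K$ is bounded by a fixed power of $\log n$, for $n\ge n_0(\epsilon)$ we obtain

$$\mathbb E\|X_{K+1}\|_\infty\le(nM_{K+1})^{1/4}\le(A^K/n)^{1/4}\le\epsilon.$$

**The decomposition.** Put $Y_k=X_k-S_{\theta_k}(X_k)$, so that $\|Y_k\|_\infty\le\theta_k$ and $X_k=Y_k+UX_{k+1}$. Iterating from $\xi=UX_0$ gives

$$\xi=\sum_{k=0}^KU^{k+1}Y_k+U^{K+2}X_{K+1}.$$

Collect the terms with an even power of $U$ into $\xi'$, and the others into $U\xi''$. The term $UY_0$ belongs to the second group, and $\sum_{k\ge1}\theta_k=\epsilon$. The lemma follows with $\Theta=\theta_0+2\epsilon$. □

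### D.2 Selecting the set

Put $p=\eta/4$ and $\epsilon=p/64$, and take $\Theta$ from Lemma 4. Define the symmetric compact set

$$\mathcal B=\{y\in\mathbb R^n:\|y\|_1\le1,\ \|Uy\|_1\le\epsilon/\Theta\}.$$

Since $\langle\xi,y\rangle=\langle\xi',y\rangle+\langle\xi'',Uy\rangle$, Lemma 4 gives $\mathbb E\sup_{\mathcal B}|\langle\xi,y\rangle|\le3\epsilon$.

Let $\beta_l,\beta_l'$ be Bernoulli variables of mean $p$, and let $\rho_l$ be uniform signs, all independent. We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). For $1$-Lipschitz functions $\psi_l$ with $\psi_l(0)=0$, it gives

$$\mathbb E\sup_{\mathcal B}\Big|\sum_l\rho_l\psi_l(y_l)\Big|\le2\,\mathbb E\sup_{\mathcal B}\Big|\sum_l\rho_ly_l\Big|.$$

Put $W=\sup_{\mathcal B}\sum_l(p-\beta_l)|y_l|$, which is nonnegative. We symmetrise, apply contraction conditionally with $\psi_l(x)=|\beta_l'-\beta_l|\,|x|$, and compare signs with Gaussians by Jensen's inequality:

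$$\mathbb EW\le\mathbb E\sup_{\mathcal B}\sum_l\rho_l|\beta_l'-\beta_l|\,|y_l|\le2\,\mathbb E\sup_{\mathcal B}\Big|\sum_l\rho_ly_l\Big|\le2\sqrt{\pi/2}\cdot3\epsilon\le\frac p8.$$

Let $Z=\{l:\beta_l=1\}$. By Markov's inequality, each of the events $W>p/2$ and $|Z|>\eta n$ has probability at most $1/4$. Fix an outcome in which neither occurs.

Now let $\|y\|_1=1$. If $y\notin\mathcal B$, then $\|Uy\|_1>\epsilon/\Theta$. If $y\in\mathcal B$, then $\sum_{l\in Z}|y_l|\ge p-W\ge p/2$. By homogeneity, (1) holds with $C=\max\{\Theta/\epsilon,\,2/p\}$. □
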